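# Exact Regret Rates for Partial Monitoring with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with limited feedback when the learner pays a unit cost for every change of action. The minimax regret was recently determined for multi-armed bandits, where it is $\Theta((T/\log T)^{2/3})$. For general feedback graphs it is known only up to logarithmic factors.

We determine the minimax regret of every finite partial monitoring game, up to a constant that depends on the game. Exactly six rates occur:
$$0,\qquad \sqrt T,\qquad T^{2/3}/\log^{2/3}T,\qquad T^{2/3}/\log^{1/3}T,\qquad T^{2/3},\qquad T.$$
The locally observable games, which form one class when switching is free, split into three. The class depends on whether one, two, or at least three actions are needed to compare neighboring actions. In particular, we obtain the exact dependence on $T$ for every feedback graph.

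Our algorithm builds on the timescale argument from selective learning [QV21], which turns out to give the optimal logarithm in the new $T^{2/3}/\log^{1/3}T$ class. The lower bounds use a branching random walk on a sphere.

## 1 Introduction

A learner that sees only part of each outcome has to compare actions by trying them. If changing the action is free, the trials can be finely interleaved. If each change is costly, different actions are tried at different times, and a difference in their feedback may be caused by nothing more than drift in the data.

Partial monitoring is the standard general model of limited feedback. Without switching costs, every finite game has minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [BFP+14, LS19, LS20]. With switching costs, the exact rate is known for bandits [Gan26], and the rate for feedback graphs is known up to logarithmic factors [CCC+26]. In this work, we ask for the exact rate under an arbitrary finite feedback structure. The logarithms matter here: three different classes of games share the polynomial rate $T^{2/3}$.

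Our starting point is the idea behind the selective learning algorithm of Qiao and Valiant [QV21]. A bounded potential that is monotone in the timescale can change only slightly between most pairs of consecutive timescales. Hence, at a random timescale, nearby windows of an arbitrary sequence look alike. We use this to make measurements. If several actions are played on nearby windows at a random timescale, their feedback is almost what it would have been had they been played simultaneously. The squared error is $O(1/\log T)$, and the number of switches is constant.

### 1.1 Problem Setting

A finite game $G$ has actions $[K]$ and outcomes $[d]$, where $d\ge2$. Each action $c$ has a loss vector $\ell_c\in[0,1]^d$ and a feedback map $\Phi_c$ from $[d]$ to a finite alphabet. The learner knows $G$ and the horizon $T$.

**Problem 1 (Partial Monitoring with Switching Costs).** An outcome sequence $x_1,\dots,x_T$ is fixed in advance. In round $t$, the learner picks a possibly random action $A_t$ and observes only $\Phi_{A_t}(x_t)$. Its regret is
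$$\mathbb E\left[\sum_{t=1}^T\ell_{A_t}(x_t)+\sum_{t=2}^T\mathbb I[A_t\ne A_{t-1}]\right]-\min_{c\in[K]}\sum_{t=1}^T\ell_c(x_t).$$
We write $R_T(G)$ for the infimum, over learners, of the worst-case regret.

Throughout, $G$ is fixed, $T$ is sufficiently large, and hidden constants may depend on $G$.

We recall the usual geometry of partial monitoring. The *cell* $C_c$ is the set of distributions $u$ on $[d]$ for which $c$ minimizes $\langle\ell_c,u\rangle$. An action is *Pareto optimal* if its cell has dimension $d-1$. Two Pareto optimal actions $a,b$ are *neighbors* if $C_a\cap C_b$ has dimension $d-2$. For such a pair, let
$$N_{ab}=\{c: C_a\cap C_b\subseteq C_c\}.$$
Let $V_c\subseteq\mathbb R^d$ be the space of functions of the outcome that can be computed from $\Phi_c$. The game is *globally observable* if $\ell_a-\ell_b\in\sum_{c\in[K]}V_c$ for all neighbors $a,b$.

The following parameter governs the effect of switching costs.

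**Definition 1 (Order).** For neighbors $a,b$, let $r(a,b)$ be the smallest size of a set $I\subseteq N_{ab}$ such that $\ell_a-\ell_b\in\sum_{c\in I}V_c$. Set $r(a,b)=\infty$ if there is no such set. The *order* $r(G)$ is the maximum of $r(a,b)$ over all pairs of neighbors.

Finite order is the classical condition of *local observability*.

**Example 1.** Nontrivial full-information games have order 1. So does apple tasting, in which the learner guesses a bit and sees it only after guessing 1. Multi-armed bandits with binary losses have order 2.

**Example 2 (Monitoring one of $r$ sources).** The outcome is $x\in\{0,1\}^r$. An action $(i,\sigma)\in[r]\times\{0,1\}$ reveals $x_i$, and its loss is the fraction of the $r$ bits that differ from $\sigma$. There are two distinct cells, and every action is optimal on their common boundary. The loss difference depends on all the bits, so the order is $r$.

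### 1.2 Overview of Results

**A complete classification.** Our main result gives the minimax regret of every finite game.

**Theorem 1.** *For every finite game $G$, the regret $R_T(G)$ is given by the last column below.*

| Game | Free switches (known) | Unit switching cost |
|---|---|---|
| no neighbors | $0$ | $0$ |
| $r(G)=1$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $r(G)=2$ | $\Theta(\sqrt T)$ | $\Theta(T^{2/3}/\log^{2/3}T)$ |
| $3\le r(G)<\infty$ | $\Theta(\sqrt T)$ | $\Theta(T^{2/3}/\log^{1/3}T)$ |
| $r(G)=\infty$, globally observable | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| not globally observable | $\Theta(T)$ | $\Theta(T)$ |

The middle column is the classical classification [LS20, Theorem 37.11]. We use only its lower bounds, which remain valid when switches are charged. The first and last rows are attained by playing one action forever (see Lemma 1(3) for the first row). The rest of Theorem 1 follows from the next two theorems.

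**Theorem 2.** *Let $G$ be globally observable and have a pair of neighbors. Then $R_T(G)$ is $O(\sqrt T)$ if $r(G)=1$, $O(T^{2/3}/\log^{2/3}T)$ if $r(G)=2$, $O(T^{2/3}/\log^{1/3}T)$ if $r(G)$ is finite, and $O(T^{2/3})$ in every case.*

Sections 2 and 3 prove all four bounds with one algorithm. It runs exponential weights on batches of rounds, with one expert for each ordered pair of neighbors. Only the parameters and the method of measuring a loss difference depend on the order.

**Matching lower bounds.** Neither logarithmic saving can be improved in any game of the corresponding order.

**Theorem 3.** *(1) If $r(G)\ge2$, then $R_T(G)=\Omega(T^{2/3}/\log^{2/3}T)$. (2) If $r(G)\ge3$, then $R_T(G)=\Omega(T^{2/3}/\log^{1/3}T)$.*

The proof is in Appendix A. We hide a small loss difference in noise that is present at every timescale. The noise is a branching random walk on a sphere, and the effect of the loss difference on the feedback can be undone by small rotations. The learner's information is then bounded by the number of tree edges along which the rotation must change. This number is $O(\log T)$ per switch in case (1), but only $O(1)$ per switch in case (2).

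**Feedback graphs.** In this model the losses are arbitrary vectors in $[0,1]^K$, and playing $c$ reveals the losses of a known set $\mathrm{out}(c)$ of actions. A graph is *observable* if every action is revealed by some action. It is *strongly observable* if every action is revealed by itself or by all other actions [ACDK15].

**Corollary 4.** *For a fixed feedback graph on $K\ge2$ actions, the minimax regret with unit switching costs is:*

- *$\Theta(\sqrt T)$ if every pair of distinct actions has a member that reveals both;*
- *$\Theta((T/\log T)^{2/3})$ for every other strongly observable graph;*
- *$\Theta(T^{2/3})$ if the graph is observable but not strongly observable;*
- *$\Theta(T)$ if it is not observable.*

Thus every strongly observable graph remains strictly easier than every other graph when switches are charged. The corollary is proved in Appendix B.

### 1.3 Related Work

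The closest work is that of Gan [Gan26] on bandits with switching costs. It closed the gap between the $O(T^{2/3})$ bound from batching [ADT12] and the $\Omega(T^{2/3}/\log T)$ bound of Dekel, Ding, Koren and Peres [DDKP14]. Gan's algorithm gives more weight to observations near a switch. It also takes loss-dependent *detours* that cancel the correlation terms caused by batching. Our order-two measurement and our detour step are versions of these two devices, and we claim no priority for them. The multiscale form of our lower bound comes from [DDKP14].

Feedback graphs with switching costs were studied in [RF19, AMM19]. Cesa-Bianchi et al. [CCC+26] characterize the regret of every graph up to logarithmic factors. They also address the dependence on the graph, which we do not track. Corollary 4 supplies the exact power of $\log T$. We know of no earlier classification of partial monitoring with switching costs, and of no earlier game with rate $T^{2/3}/\log^{1/3}T$.

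Telescoping over timescales was used for selective prediction by Drucker [Dru13] and by Qiao and Valiant [QV19], and it underlies the local repetition lemma of [FKT17]. It was combined with block-level exponential weights in [QV21]. There, the exponential weights run inside a block of the random scale. Here, they run above all the sampled scales, and the telescoping controls the variance of their input.

The reduction from regret to internal regret between neighbors is due to Foster and Rakhlin [FR12]; see also [LS19]. Exponential weights over ordered pairs, combined with a stationary distribution, is a standard method for internal regret [SL05].

### 1.4 Discussion

**Further open problems.** We do not determine how the constants depend on the game. Our guarantees hold in expectation against an oblivious adversary, and the high-probability classification may be different.

**Two actions vs three.** A switch has two sides. Two actions can therefore occupy adjacent windows at all timescales at once, and averaging over the scales reduces the squared error from $1/\log T$ to $1/\log^2T$. Theorem 3(2) shows that no schedule achieves a similar saving when three actions are needed, even if it is adaptive. Such games necessarily have some $N_{ab}\ne\{a,b\}$. This occurs naturally when the learner chooses what to observe separately from what to predict, as in Example 2.

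**Clipping vs rotating.** For bandits, Gaussian noise can be kept bounded by clipping each loss, since this only post-processes the observation. In a general game, the whole outcome distribution must stay in the simplex. Clipping it can reveal directions that an action was not supposed to see. The sphere is bounded and has enough exact symmetries to avoid this problem.

## 2 The Probing Exponential Weights Algorithm

In this section we prove Theorem 2, using a subroutine constructed in Section 3. Let $\mathcal P$ contain one Pareto optimal action for each distinct cell of dimension $d-1$. Let $\mathcal E$ be the set of ordered pairs of neighbors in $\mathcal P$, and let $m=|\mathcal E|$. For $e=(a,b)$, write $g_e=\ell_a-\ell_b$. The following standard facts are proved in Appendix B.

**Lemma 1.**

1. *For neighbors $a,b$ and $c\in N_{ab}$, we have $\ell_c=\ell_a-\alpha_c(\ell_a-\ell_b)$ for some $\alpha_c\in[0,1]$.*
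2. *For neighbors $a,b$, there is a point $u_0\in C_a\cap C_b$ with positive coordinates at which every action outside $N_{ab}$ is strictly suboptimal.*
3. *There are numbers $\lambda_{e,c}\ge0$ such that, for all $a\in\mathcal P$ and $c\in[K]$,*
$$\ell_a-\ell_c\le\sum_{b:(a,b)\in\mathcal E}\lambda_{(a,b),c}\,g_{(a,b)}\qquad\text{coordinatewise}.$$

Let $\Lambda=\max\{1,\max_c\sum_e\lambda_{e,c}\}$ and $r=r(G)$. Set $s=r$ if $r\le2$, and otherwise let $s$ be the least power of two that is at least $K$. For each $e=(a,b)$, fix actions $c_1,\dots,c_s$ and functions $h_i\in V_{c_i}$ with
$$g_e=h_1+\dots+h_s.$$
If $r$ is finite, choose all the $c_i$ in $N_{ab}$. We pad the list with the action $a$ and the zero function when necessary. Let $M\ge1$ bound $s\|h_i\|_\infty$ over all pairs and indices, and put $c_0=1/(288M)$.

The rounds are grouped into batches of length $B$, a power of two. Define
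$$\beta=\begin{cases}c_0B,&r=1,\\ \log_2^2B,&r=2,\\ \log_2B,&3\le r<\infty,\\ 1,&r=\infty.\end{cases}$$
For a function $f$ of the outcome, $\bar f$ denotes its average over the current batch.

**Lemma 2 (Probes).** *For sufficiently large $B$, every $e=(a,b)\in\mathcal E$ and every $\theta\in(0,1]$, there is a procedure $\mathrm{Probe}(e,\theta)$ that plays one batch with $O(1)$ switches and returns a number $D$. On every outcome sequence, $|D|\le3M$, $\mathbb E[D]=\bar g_e$, and*
$$\mathbb E[\text{loss in the batch}]+\beta\theta\,\mathbb E[D^2]\le B\left(\bar\ell_a-\tfrac{\theta}{3}\,\bar g_e\right)+O(1).\tag{1}$$

The main term on the right is the loss of playing $b$ with probability $\theta/3$ and $a$ otherwise. A probe matches this loss up to a constant, even after being charged for the second moment of its estimate.

> **Algorithm 1: Probing Exponential Weights**
>
> **Input:** batch length $B$.
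>
> Set $\eta=\beta/(\Lambda mB)$ and $\widehat R(e)=0$ for all $e\in\mathcal E$. In each complete batch:
>
> 1. Let $Q$ be the distribution on $\mathcal E$ with $Q(e)\propto\exp(\eta\widehat R(e))$.
> 2. Let $p$ be a stationary distribution of the chain on $\mathcal P$ that moves from $a$ to each neighbor $b$ with probability $Q(a,b)$ and otherwise stays at $a$.
> 3. Independently draw $a\sim p$ and a uniform $e\in\mathcal E$.
> 4. If $e$ starts at $a$, run $\mathrm{Probe}(e,Q(e))$ and add its output to $\widehat R(e)$. Otherwise, play $a$ throughout the batch.
>
> Play any fixed action in the remaining rounds.

Stationarity means that the inflow and outflow agree at every action. Therefore
$$\sum_{e=(a,b)}p(a)Q(e)\,g_e=0.\tag{2}$$
This identity removes the first-order term of exponential weights, and it also makes the probes' deviations from $p$ cancel.

**Proof of Theorem 2.** Index the complete batches by $j$. Let $D_j(e)$ be the amount added to $\widehat R(e)$ in batch $j$, and define
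$$\Xi=\mathbb E\sum_j\sum_eQ_j(e)D_j(e)^2.$$

**The regret of the distributions $p_j$.** For large $B$ we have $\beta\le c_0B$, so $|\eta D_j(e)|\le1$. The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ gives the usual exponential weights bound: for every $e^*\in\mathcal E$,
$$\sum_jD_j(e^*)\le\frac{\ln m}{\eta}+\sum_{j,e}Q_j(e)D_j(e)+\eta\sum_{j,e}Q_j(e)D_j(e)^2.$$
Given the earlier batches, the mean of $D_j(a,b)$ is $p_j(a)\bar g_{(a,b),j}/m$. By (2), the middle term on the right has mean zero. Hence, for every $(a,b)\in\mathcal E$,
$$\mathbb E\sum_jp_j(a)\,\bar g_{(a,b),j}\le m\left(\frac{\ln m}{\eta}+\eta\,\Xi\right).$$
Lemma 1(3) now implies that, for every action $c$,
$$B\,\mathbb E\sum_j\sum_ap_j(a)(\bar\ell_{a,j}-\bar\ell_{c,j})\le\Lambda mB\left(\frac{\ln m}{\eta}+\eta\,\Xi\right)=O\!\left(\frac{B^2}{\beta}\right)+\beta\,\Xi.\tag{3}$$

**The loss of the algorithm.** In batch $j$, the pair $(a,b)$ is probed with probability $p_j(a)/m$. When we average (1) over the draws in step 3, the terms $\theta\bar g_e$ cancel by (2). Each batch has $O(1)$ switches. The expected loss and switching cost over the complete batches is therefore at most
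$$B\,\mathbb E\sum_j\sum_ap_j(a)\bar\ell_{a,j}-\beta\,\Xi+O(T/B).\tag{4}$$

The terms $\beta\,\Xi$ in (3) and (4) cancel. The remaining rounds cost $O(B)=O(B^2/\beta)$, so the regret is
$$O\!\left(\frac TB+\frac{B^2}{\beta}\right).$$
In the four cases, take $B$ of order $\sqrt T$, $(T\log^2T)^{1/3}$, $(T\log T)^{1/3}$ and $T^{1/3}$, respectively. ∎

## 3 Probes from Many Timescales

We now prove Lemma 2. Fix a batch and a pair $e=(a,b)$, and write $g=g_e$. For a power of two $w\le B$, split the batch into $B/w$ *units* of length $w$. Let $f[j]$ be the average of $f(x_t)$ over unit $j$, and define
$$\Gamma=\frac wB\sum_jg[j]^2.$$

The second moment of our estimate has two sources. The first is that the functions $h_i$ are observed at different times, which we control by the timescale argument. The second is the size $\Gamma$ of the loss difference itself. This may be large, but then the learner can profit by following the temporarily better action.

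**Lemma 3 (Measurement).** *Suppose that $r$ is finite. If $r\ge2$, assume also that $s\le w\le B^{1/3}$. There is a random schedule for the batch, drawn in advance, with the following properties.*

1. *It has $O(1)$ switches and uses only actions in $N_{ab}$. Its action has the same distribution in every round.*
2. *It plays $a$ in all but at most $w$ rounds if $r=1$, and in all but at most $2w^2$ rounds if $r\ge2$.*
3. *Its feedback determines an estimate $D_0$ with $|D_0|\le M$, $\mathbb E[D_0]=\bar g$ and $\mathbb E[D_0^2]\le2\Gamma+v$. Here $v=0$ if $r=1$, $v=O(1/\log^2w)$ if $r=2$, and $v=O(1/\log w)$ if $r\ge3$.*

**Proof.** Each schedule plays $a$ unless stated otherwise. Properties 1 and 2 and the bound $|D_0|\le M$ are immediate from the constructions. Unbiasedness holds because, for each $h_i$, all units receive the same expected weight and these weights sum to one. It remains to bound the second moments.

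**Order one.** Play $c_1$ on a uniformly random unit $J$, and return $D_0=h_1[J]=g[J]$. Then $\mathbb E[D_0^2]=\Gamma$.

**Order at least three.** Let $k=\lfloor\log_sw\rfloor$. For $0\le l\le k$, partition the batch into *level-$l$ blocks* of $s^l$ consecutive units. Draw $l$ uniformly from $[k]$, and then draw a uniform level-$l$ block $I$. Let $I_1,\dots,I_s$ be its level-$(l-1)$ sub-blocks in uniformly random order. Play $c_i$ on $I_i$. Writing $f[I]$ for the average over $I$, return
$$D_0=\sum_{i=1}^sh_i[I_i]=g[I]+\sum_{i=1}^s\bigl(h_i[I_i]-h_i[I]\bigr).$$

Let $\Psi_{i,l}$ be the mean of $h_i[I']^2$ over all level-$l$ blocks $I'$. Given $I$, the variable $h_i[I_i]$ has mean $h_i[I]$. Thus
$$\mathbb E\bigl(h_i[I_i]-h_i[I]\bigr)^2=\frac1k\sum_{l=1}^k(\Psi_{i,l-1}-\Psi_{i,l})\le\frac{\|h_i\|_\infty^2}{k}.$$
This is the telescoping step of [Dru13, QV19, QV21]. Jensen's inequality gives $\mathbb E\,g[I]^2\le\Gamma$. By the triangle inequality in $L^2$, we obtain $\mathbb E[D_0^2]\le2\Gamma+2M^2/k$.

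**Order two.** Let $k=\log_2w$, index the units cyclically, and draw a uniform unit $J$. Play $c_1$ on units $J-w,\dots,J-1$ and $c_2$ on units $J,\dots,J+w-1$. These sets are disjoint because $2w\le B/w$. Wrapping around is harmless, since the schedule is drawn in advance. Return
$$D_0=\frac1k\sum_{l=1}^k2^{-l}\sum_{i=1}^{2^l}\bigl(h_1[J-i]+h_2[J+i-1]\bigr).$$

Substitute $h_1=g-h_2$. The terms involving $g$ form a convex combination of the values $g[J-i]$, so their sum has second moment at most $\Gamma$. The remainder is $1/k$ times a cyclic convolution of $h_2$, evaluated at $J$.

The multiplier of this convolution vanishes at frequency zero. At a frequency $0<|\omega|\le\pi$, the scale $n=2^l$ contributes a term of modulus
$$2|\sin(n\omega/2)|\cdot\frac{|\sin(n\omega/2)|}{n|\sin(\omega/2)|}\le\min\left\{n|\omega|,\frac{2\pi}{n|\omega|}\right\}.$$
The scales with $n|\omega|\le2$ contribute at most $4$ in total, and the others at most $2\pi$. So the multiplier is bounded by $11$, as in the classical $L^2$ bound for the Hilbert transform. Parseval's identity gives $\mathbb E[D_0^2]\le2\Gamma+242M^2/k^2$. ∎

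**Proof of Lemma 2.** The probe picks one of three modes uniformly at random: *measure*, *detour* or *balance*. It returns $D=3D_0$ in the first mode and $D=0$ otherwise. Thus $\mathbb E[D]=\mathbb E[D_0]$ and $\mathbb E[D^2]=3\,\mathbb E[D_0^2]$.

**The case $\beta\theta\le1$.** This case includes $r=\infty$. To measure, draw a uniform round $\tau$ and a uniform $i\in[s]$. Play $c_i$ in round $\tau$ and $a$ elsewhere, and set $D_0=s\,h_i(x_\tau)$. In detour mode, just play $a$. In balance mode, play $b$ for the whole batch with probability $\theta$, and $a$ otherwise. The estimate is unbiased, the expected loss is at most $B(\bar\ell_a-\theta\bar g/3)+1$, and $\beta\theta\,\mathbb E[D^2]\le3M^2$. This proves (1).

**The choice of $w$ when $\beta\theta>1$.** If $r=1$, then $\theta B>1/c_0>2$, and we let $w$ be the largest power of two that is at most $\theta B/2$. If $r\ge2$, then $\theta>1/\log_2^2B$, and we let $w$ be the largest power of two that is at most $B^{1/3}$. In both cases, for large $B$, the schedule of Lemma 3 deviates from $a$ in at most $\theta B/2$ rounds, and
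$$w\le\theta B/2,\qquad\beta\theta\le4c_0w,\qquad\beta v=O(1).\tag{5}$$

**Measure.** Run the schedule of Lemma 3. By Lemma 1(1), its expected loss is $B(\bar\ell_a-\theta_1\bar g)$ for some $\theta_1\in[0,\theta/2]$ that does not depend on the outcomes.

**Detour.** Draw a uniform unit $J$, a uniform round $\tau$ in it, and a uniform $i\in[s]$. Play $a$ outside the unit. Inside it, proceed as follows.

- Before $\tau$, play $a$ or $b$ according to one fair coin.
- At $\tau$, play $c_i$ and compute $\hat g=s\,h_i(x_\tau)\in[-M,M]$.
- After $\tau$, play $b$ throughout with probability $\frac12+\frac{\hat g}{2M}$, and $a$ throughout otherwise.

Write $g_t=g(x_t)$, so that $\mathbb E[\hat g\mid\tau]=g_\tau$. Given $J$, the expected loss is at most
$$B\bar\ell_a-\frac w2g[J]-\frac1{2Mw}\sum_{\tau<t}g_\tau g_t+1,$$
where the sum is over pairs of rounds in the unit. Since $2\sum_{\tau<t}g_\tau g_t\ge w^2g[J]^2-w$, averaging over $J$ gives the bound
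$$B(\bar\ell_a-\theta_2\bar g)-\frac{w\Gamma}{4M}+2,\qquad\text{where }\theta_2=\frac w{2B}\le\frac\theta4.$$

**Balance.** Play $b$ for the whole batch with probability $\theta-\theta_1-\theta_2\in[0,1]$, and $a$ otherwise.

Averaging over the three modes, the expected loss is at most $B(\bar\ell_a-\theta\bar g/3)-w\Gamma/(12M)+1$. By Lemma 3 and (5),
$$\beta\theta\,\mathbb E[D^2]\le6\beta\theta\,\Gamma+3\beta v\le24c_0w\Gamma+O(1)=\frac{w\Gamma}{12M}+O(1).$$
Adding the two bounds proves (1). ∎

## A Proof of the Lower Bounds

We prove the two cases of Theorem 3 together. Fix neighbors $a,b$ with $r(a,b)\ge2$ in case (1) and $r(a,b)\ge3$ in case (2). Write $N=N_{ab}$, $g=\ell_a-\ell_b$ and $k=\lceil\log_2T\rceil$. Define an index set $\mathcal J$ and a number $\psi$ by

- $\mathcal J=\{(c,c):c\in N\}$ and $\psi=k^2$ in case (1);
- $\mathcal J=N\times N$ and $\psi=k$ in case (2).

Our goal is the bound $\Omega(T^{2/3}\psi^{-1/3})$. Below, $\epsilon>0$ is sufficiently small, and matrix error terms are measured in operator norm.

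**Invisible directions.** Let $S_c$ be the matrix that maps a distribution of $x$ to the distribution of $\Phi_c(x)$. Its row space is $V_c$, which contains the constants. For $j=(c,c')\in\mathcal J$, we have $g\notin V_c+V_{c'}$. Hence there is a vector $q_j$ with
$$S_cq_j=0,\qquad S_{c'}q_j=0,\qquad\langle g,q_j\rangle=1.$$
In particular, the coordinates of $q_j$ sum to zero. Put $q=q_{(a,a)}$.

Let $\mathbb S$ be the unit sphere in $\mathbb R^{\{0\}\cup\mathcal J}$, and take $u_0$ from Lemma 1(2). Define
$$Lz=\sum_{j\in\mathcal J}z_j(q-q_j),\qquad L^\pm z=Lz\pm\epsilon z_0q,\qquad u^\pm(z)=u_0+\rho L^\pm z.$$
We fix constants $\rho,\delta\in(0,1]$ so small that the following holds for all $z\in\mathbb S$ and $\epsilon\le1$. The vector $u^\pm(z)$ is a distribution with all coordinates at least $\delta$. Under it, every action outside $N$ is worse than both $a$ and $b$ by at least $\delta$. Note that
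$$\langle g,u^\pm(z)\rangle=\pm\rho\epsilon z_0.\tag{6}$$

**The two environments.** Take a complete binary tree with leaves $1,\dots,2^k$. Give its root an extra parent, placed at the unit vector $e_0\in\mathbb S$. Working downward, place each node $\nu$ at a random point $Z_\nu\in\mathbb S$. If its parent is at $z$, then $Z_\nu$ is drawn with density proportional to $z'\mapsto\exp(\kappa\langle z,z'\rangle)$. Given all these points, environment $\pm$ draws the outcomes $x_t\sim u^\pm(Z_t)$ independently. Both environments are oblivious.

The step density is proportional to $\exp(-\kappa\|z-z'\|^2/2)$, and a cap of radius $h\le2$ has measure $\Theta(h^{|\mathcal J|})$. So a step has expected squared length $O(1/\kappa)$. By symmetry, the mean of a child whose parent is at $z$ is $\mu z$, where $1-\mu=O(1/\kappa)$. Let $\gamma_t=\langle e_0,Z_t\rangle$. For a suitable $\kappa=\Theta(k)$,
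$$\mathbb E[1-\gamma_t]=1-\mu^{k+1}\le\tfrac18.\tag{7}$$

The next lemma shows that small rotations make the two environments look exactly alike to both members of a pair in $\mathcal J$.

**Lemma 4.** *There are matrices $F_c$ for $c\in N$, and orthogonal matrices $W_j^+,W_j^-,H_j$ for $j=(c,c')\in\mathcal J$, such that*
$$S_cL^\pm W_j^\pm=F_c,\qquad S_{c'}L^\pm W_j^\pm=F_{c'}H_j.\tag{8}$$
*Moreover, $H_{(c,c)}=I$, $H_j=I+O(\epsilon^2)$, and $W_j^\pm=I\pm\epsilon X_j+O(\epsilon^2)$ with $\|X_j\|\le1$.*

**Proof.** Let $\lambda=\sqrt{1+\epsilon^2}$, and let $L_j$ be $L$ with column $j$ multiplied by $\lambda$. Let $U_j^\pm$ be the rotation that fixes all coordinates other than $j$ and $0$ and satisfies
$$(U_j^\pm z)_j=\frac{z_j\mp\epsilon z_0}{\lambda},\qquad(U_j^\pm z)_0=\frac{z_0\pm\epsilon z_j}{\lambda}.$$
Then $(U_j^\pm z)_j\pm\epsilon(U_j^\pm z)_0=\lambda z_j$. If $c$ is a member of the pair $j$, then $S_c(q-q_j)=S_cq$, and therefore
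$$S_cL^\pm U_j^\pm=S_cL_j.\tag{9}$$

For distinct $i,j\in\mathcal J$, let $O_{ij}$ be the rotation of coordinates $i$ and $j$ that satisfies
$$(O_{ij}z)_i+\lambda(O_{ij}z)_j=\lambda z_i+z_j.$$
It exists because $(1,\lambda)$ and $(\lambda,1)$ have the same length, and its angle is $O(\epsilon^2)$. Set $O_{ii}=I$. If $c$ is a member of both $i$ and $j$, then columns $i$ and $j$ of $S_cL$ both equal $S_cq$, so
$$S_cL_jO_{ij}=S_cL_i.\tag{10}$$

Set $F_c=S_cL_{(c,c)}$. For $j=(c,c')$, write $i=(c,c)$ and $i'=(c',c')$, and define
$$W_j^\pm=U_j^\pm O_{ij},\qquad H_j=O_{ji'}O_{ij}.$$
By (9) and (10), $S_cL^\pm W_j^\pm=S_cL_jO_{ij}=F_c$. Similarly, $S_{c'}L^\pm W_j^\pm=S_{c'}L_jO_{ij}=S_{c'}L_{i'}O_{ji'}O_{ij}=F_{c'}H_j$. The remaining claims follow from the definitions. ∎

We next assign these rotations to the nodes of the tree. The assignment may depend on the entire action sequence, including its future. What matters is that its effect on the feedback in round $t$ depends only on the actions up to round $t$.

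**Lemma 5.** *Color the leaves by $\chi_1,\dots,\chi_{2^k}\in N$, with at most $n$ changes between consecutive leaves, where $n\ge1$. There is a rule that assigns orthogonal matrices $R_\nu^\pm$ to the nodes and $\Omega_t$ to the leaves, with $R^\pm=I$ at the extra parent, such that:*

1. *$\Omega_t$ depends only on $\chi_1,\dots,\chi_t$.*
2. *At each leaf $t$, we have $S_{\chi_t}L^\pm R_t^\pm=F_{\chi_t}\Omega_t$. Also, $R_t^\pm=(I\pm\epsilon X_j+O(\epsilon^2))\Omega_t$ for some $j\in\mathcal J$.*
3. *All but $O(n\psi/k)$ nodes have the same pair $R^\pm$ as their parent.*
4. *For each node $\nu$ with parent $\nu'$,*
$$\tfrac12\left[(R_{\nu'}^+)^\top R_\nu^++(R_{\nu'}^-)^\top R_\nu^-\right]=I+O(\epsilon^2).$$

**Proof.** Let $f(\nu)$ and $l(\nu)$ be the colors of the first and last leaves below $\nu$. A color change *belongs to* $\nu$ if both of its leaves are below $\nu$. Call $\nu$ *mixed* if some change belongs to it.

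**Case (1).** Set $R_\nu^\pm=W^\pm_{(f(\nu),f(\nu))}$ and $\Omega_t=I$. Properties 1, 2 and 4 follow from Lemma 4. A non-root node can differ from its parent only if the parent is mixed. Each change belongs to at most $k$ nodes, so at most $2kn+1$ nodes differ from their parents.

**Case (2): the construction.** Set $\Omega=I$ at the root. For a node $\nu$ with parent $\nu'$, define
$$\Omega_\nu=\begin{cases}\Omega_{\nu'},&\nu\text{ is a left child},\\ H_{(f(\nu'),f(\nu))}\,\Omega_{\nu'},&\nu\text{ is a right child}.\end{cases}$$
By induction, $\Omega_\nu$ depends only on the colors up to the first leaf below $\nu$. This proves property 1. If $\nu$ is mixed or is the root, set
$$R_\nu^\pm=W^\pm_{(f(\nu),l(\nu))}\,\Omega_\nu.$$
Every other node inherits $R^\pm$ from its parent.

**Case (2): the leaves.** Let $\nu'$ be the lowest ancestor of leaf $t$ that is mixed or is the root. Let $\nu$ be its child containing $t$, and put $j=(f(\nu'),l(\nu'))$. All leaves below $\nu$ have the same color. Hence $R_t^\pm=W_j^\pm\Omega_{\nu'}$ and $\Omega_t=\Omega_\nu$.

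If $\nu$ is a left child, then $\chi_t=f(\nu')$ and $\Omega_t=\Omega_{\nu'}$, so the first identity in (8) applies. If $\nu$ is a right child, then $\chi_t=f(\nu)=l(\nu')$ and $\Omega_t=H_j\Omega_{\nu'}$, so the second identity applies. In both situations, $\Omega_{\nu'}=(I+O(\epsilon^2))\Omega_t$. This proves property 2.

**Case (2): the edges.** Suppose that $\nu$ is mixed and that every change belonging to its parent also belongs to $\nu$. Then the two nodes have the same $f$, $l$ and $\Omega$, and hence the same $R^\pm$. So a non-root node can differ from its parent only if its set of changes is a nonempty proper subset of the parent's set. Distinct nodes of this kind have distinct sets, and any two of these sets are nested or disjoint. There are at most $2n$ such sets, which proves property 3.

Property 4 is immediate at the root and whenever $R_\nu^\pm=R_{\nu'}^\pm$. Otherwise, for some $i,j\in\mathcal J$,
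$$(R_{\nu'}^\pm)^\top R_\nu^\pm=\Omega_{\nu'}^\top(W_i^\pm)^\top W_j^\pm\,\Omega_\nu=\Omega_{\nu'}^\top\bigl(I\pm\epsilon(X_i^\top+X_j)+O(\epsilon^2)\bigr)\Omega_{\nu'}.$$
Averaging over the two signs removes the linear term. ∎

Call the number of switches plus the number of rounds spent outside $N$ the *effort* of a learner.

**Lemma 6.** *Suppose that a deterministic learner always has effort at most $n$, where $n\ge1$. Let $P^\pm$ be the laws of its feedback sequence in the two environments. Then*
$$\sum_y\sqrt{P^+(y)P^-(y)}\ge\exp\bigl(-O(\epsilon^2\psi n)\bigr).$$

**Proof.** Fix a possible feedback sequence $y$. It determines the actions $a_1,\dots,a_T$, and $a_t$ depends only on $y_1,\dots,y_{t-1}$. Let $\chi_t$ be the most recent action in $N$ up to and including round $t$, or $a$ if there is none. Put $\chi_t=\chi_T$ for $t>T$. Every color change is a switch, so Lemma 5 applies.

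**A change of variables.** In this proof, $z_\nu\in\mathbb S$ denotes the position of node $\nu$, and $z$ is the collection of all positions. Their joint density is
$$\varphi(z)\propto\exp\left(\kappa\sum_\nu\langle z_{\nu'},z_\nu\rangle\right),$$
where $\nu'$ is the parent of $\nu$. With $y$ fixed, the substitution $z_\nu\mapsto R_\nu^\pm z_\nu$ preserves the product surface measure. Therefore
$$P^\pm(y)=\int\varphi(R^\pm z)\prod_{t=1}^T\pi_t^\pm(y_t)\,dz,\qquad\text{where }\pi_t^\pm=S_{a_t}u^\pm(R_t^\pm z_t).$$
By Cauchy–Schwarz,
$$\sqrt{P^+(y)P^-(y)}\ge\int\sqrt{\varphi(R^+z)\varphi(R^-z)}\;\prod_{t=1}^T\sqrt{\pi_t^+(y_t)\pi_t^-(y_t)}\,dz.\tag{11}$$
Since $\kappa=O(k)$, properties 3 and 4 of Lemma 5 give
$$\sqrt{\varphi(R^+z)\varphi(R^-z)}\ge\varphi(z)\exp\bigl(-O(\epsilon^2\psi n)\bigr).\tag{12}$$

**A common feedback distribution.** Define
$$\pi_t^0=\begin{cases}S_{a_t}u_0+\rho F_{a_t}\Omega_tz_t,&a_t\in N,\\ S_{a_t}(u_0+\rho L\,\Omega_tz_t),&a_t\notin N.\end{cases}$$
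If $a_t\in N$, property 2 shows that $\pi_t^+=\pi_t^-=\pi_t^0$. If $a_t\notin N$, it shows that $\pi_t^\pm(y_t)=\pi_t^0(y_t)\pm\epsilon\xi+O(\epsilon^2)$ for some $\xi=O(1)$ common to both signs. In the latter case $\pi_t^0(y_t)\ge\delta$, so
$$\sqrt{\pi_t^+(y_t)\pi_t^-(y_t)}\ge\pi_t^0(y_t)\exp(-O(\epsilon^2)).$$
At most $n$ rounds have $a_t\notin N$. Combining this with (11) and (12),
$$\sqrt{P^+(y)P^-(y)}\ge\exp\bigl(-O(\epsilon^2\psi n)\bigr)\int\varphi(z)\prod_{t=1}^T\pi_t^0(y_t)\,dz.$$

Each $\pi_t^0$ is a probability vector. By property 1, it depends only on $z$ and $y_1,\dots,y_{t-1}$. Hence $\sum_y\prod_t\pi_t^0(y_t)=1$ for every $z$, and summing over $y$ completes the proof. ∎

**Proof of Theorem 3.** Set $\epsilon=c_1(T\psi)^{-1/3}$ for a small constant $c_1>0$. Let $\mathcal R^+$ be the learner's expected regret against action $b$ in environment $+$. Let $\mathcal R^-$ be its expected regret against $a$ in environment $-$. Both include switching costs, and both are at most its worst-case regret. We bound their sum from below. By conditioning on the learner's randomness, we may assume that it is deterministic.

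**Regret in terms of actions and effort.** Take $\alpha_c$ from Lemma 1(1) for $c\in N$, and set $\alpha_c=0$ otherwise. Given the positions and the past, $x_t$ has law $u^\pm(Z_t)$. By (6), an action $c\in N$ has conditional excess loss $\rho\epsilon(1-\alpha_c)\gamma_t$ in environment $+$, and $\rho\epsilon\alpha_c\gamma_t$ in environment $-$. An action outside $N$ has excess loss at least $\delta$, which exceeds $\delta/2+\rho\epsilon$ for large $T$. If $Y$ denotes the effort, then (7) gives
$$\mathcal R^+\ge\mathbb E^+\left[\rho\epsilon\sum_t(1-\alpha_{A_t})+\frac\delta2Y\right]-\frac{\rho\epsilon T}8,\qquad\mathcal R^-\ge\mathbb E^-\left[\rho\epsilon\sum_t\alpha_{A_t}+\frac\delta2Y\right]-\frac{\rho\epsilon T}8.$$

**Truncating the learner.** Let $n_0=2\rho\epsilon T/\delta$. Consider a second learner that copies the first until the next action would raise the effort above $n_0$, and from then on plays $a$. Its effort is at most $n_0+1$. Let $A'_t$ be its actions and $P^\pm$ its feedback laws.

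If $Y\le n_0$, the two learners agree. Otherwise, $\delta Y/2\ge\rho\epsilon T$. It follows that
$$\mathcal R^++\mathcal R^-\ge\rho\epsilon\left(\mathbb E^+\sum_t(1-\alpha_{A'_t})+\mathbb E^-\sum_t\alpha_{A'_t}-\frac T4\right)\ge\rho\epsilon T\left(\frac34-d_{\mathrm{TV}}(P^+,P^-)\right).$$

**Conclusion.** We have $\epsilon^2\psi(n_0+1)=O(c_1^3)+o(1)$. Apply Lemma 6 together with the standard inequality
$$d_{\mathrm{TV}}(P^+,P^-)^2\le1-\Bigl(\sum_y\sqrt{P^+(y)P^-(y)}\Bigr)^2.$$
For small $c_1$ and large $T$, this gives $d_{\mathrm{TV}}(P^+,P^-)\le1/4$. Therefore
$$R_T(G)\ge\rho\epsilon T/4=\Omega(T^{2/3}\psi^{-1/3}).\qquad∎$$

## B Other Omitted Proofs

### B.1 Missing Proof from Section 2

**Proof of Lemma 1.** Let $a,b$ be neighbors and $g=\ell_a-\ell_b$. Their cells differ, so $g\ne0$. The set $C_a\cap C_b$ has dimension $d-2$ and lies in the simplex, so its linear span is $g^\perp$. Also, $\langle g,\cdot\rangle$ is negative somewhere on $C_a$ and positive somewhere on $C_b$.

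(1) If $c\in N_{ab}$, then $\ell_c-\ell_a$ vanishes on $g^\perp$, so it equals $-\alpha_cg$ for some $\alpha_c$. Optimality of $a$ on $C_a$ gives $\alpha_c\ge0$. Optimality of $b$ on $C_b$ gives $\alpha_c\le1$.

(2) The hyperplane $g^\perp$ meets the interior of the simplex, so it meets each boundary face in dimension at most $d-3$. We can thus choose $u_0$ with positive coordinates in the relative interior of $C_a\cap C_b$. For any $c$, the affine function $\langle\ell_c-\ell_a,\cdot\rangle$ is nonnegative on $C_a\cap C_b$. If it vanishes at $u_0$, it vanishes on the whole set, and then $c\in N_{ab}$.

(3) The cells of $\mathcal P$ cover the simplex, because their union is closed and the lower-dimensional cells are nowhere dense. Consider a facet of $C_a$ that is not contained in the boundary of the simplex. Its relative interior is covered by the other cells of $\mathcal P$. One of them, say $C_b$, meets it in dimension $d-2$. Then $b$ is a neighbor of $a$, and the facet is defined by $\langle g_{(a,b)},u\rangle\le0$. Hence the cone generated by $C_a$ is
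$$\{u\ge0:\langle g_{(a,b)},u\rangle\le0\text{ for all }b\text{ with }(a,b)\in\mathcal E\}.$$
Since $\langle\ell_a-\ell_c,u\rangle\le0$ on this cone, the claim follows from Farkas' lemma. In particular, if there are no neighbors, then $a$ is optimal for every outcome and $R_T(G)=0$. ∎

### B.2 Missing Proof from Section 1.2

**Proof of Corollary 4.** Losses in $[0,1]^K$ and losses in $\{0,1\}^K$ give the same minimax regret. Indeed, a learner can replace each observed loss by an independent bit with that mean. This simulates a random oblivious binary sequence, and it preserves the expected loss of the learner and of every fixed action. It therefore suffices to consider the finite game with outcomes $x\in\{0,1\}^K$ and losses $\ell_c(x)=x_c$.

Fix $a\ne b$. Consider the product distribution with mean $1/3$ in coordinates $a$ and $b$, and mean $2/3$ elsewhere. It lies in the interior of the simplex. Near it, $C_a$ and $C_b$ are the two sides of a hyperplane, and no other action is optimal. Thus $a$ and $b$ are neighbors, and $N_{ab}=\{a,b\}$.

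The space $V_c$ is spanned by the multilinear monomials in the variables indexed by $\mathrm{out}(c)$. Multilinear representations on $\{0,1\}^K$ are unique, so
$$x_a-x_b\in\sum_{c\in I}V_c\iff\{a,b\}\subseteq\bigcup_{c\in I}\mathrm{out}(c).$$
It follows that the order is 1 exactly when every pair has a member that reveals both. The order is finite, and then at most 2, exactly when $a\in\mathrm{out}(a)\cup\mathrm{out}(b)$ for all $a\ne b$. This is strong observability. Finally, the game is globally observable exactly when the graph is observable. Theorem 1 gives the four rates. ∎
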